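# Minimax Extrapolation for Weibull Accelerated Life Testing Under Hidden Failure Mechanisms: Constant-Stress Versus Step-Stress Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately an accelerated life test (ALT) of limited duration can determine reliability at use conditions, when the Weibull shape varies with stress because several failure mechanisms compete. The mechanisms are unobserved and unrestricted in number, and the cumulative hazard in the harshest test is bounded. Each mechanism is Weibull, with an arbitrary shape of at least one and an Arrhenius–inverse power scale whose coefficients are known to within a factor $\kappa$. Let $A$ be the guaranteed acceleration factor, and let the mission last $A^r$ times as long as the test, with $0<r<1$.

For constant-stress tests of $n$ units, the minimax error is $n^{-\omega/2}$ up to a logarithmic factor. Here $\omega$ is an explicit ratio of elliptic integrals, which tends to $(2/\pi)\arccos\sqrt r$ as $\kappa\to\infty$. The lower bound covers all adaptive designs and censoring rules. A two-step regression estimator attains the rate under progressive hybrid censoring with moderate removals.

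Under the cumulative exposure model, one change of stress gives a polynomially faster rate for every $A>1$, provided that stresses below the use level are allowed. If the stress must stay between the use level and the highest level, no stress profile improves on a second explicit exponent $\omega^*>\omega$. Tests with at most one change of stress approach $\omega^*$ as $A\to\infty$.

## 1 Introduction and Background

An ALT exposes units to high temperature or voltage for a short time in order to predict their survival over a long mission at ordinary stress. The prediction rests on a life-stress relationship, usually the Arrhenius law for temperature and the inverse power law for voltage. With one failure mechanism these laws change only the Weibull scale, and the prediction error has the parametric order $n^{-1/2}$.

In practice the fitted shape often changes with stress. A standard explanation is that several mechanisms compete, each with its own shape and sensitivity to stress. A mechanism that is rare in the test may then dominate in the field. Censoring adds to the difficulty, since schemes such as progressive hybrid censoring (PHC) withdraw units during the test and stop it at a fixed time.

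Nelson (1990) and Escobar and Meeker (2006) review ALT models. Klein and Basu (1981) treated Weibull ALT with a specified set of competing causes, and Meeker and Escobar (1998) listed masked failure modes among the main pitfalls of the method. Nelson (1980) developed the cumulative exposure model for step-stress tests. Miller and Nelson (1983) and Han and Ng (2013) compared such tests with constant-stress tests in parametric models, where the two differ at most by constant factors. LuValle (1999) showed, in a kinetic model, that stress changes can be necessary for identifying acceleration functions.

Recently, Konar et al. (2026) let both Weibull parameters depend linearly on inverse temperature and log voltage. They estimate the parameters at each stress level under PHC or its adaptive version (APHC), and then regress the estimates on the stresses. We keep their stresses, censoring schemes and two-step strategy. We replace their linear links by the competing mechanisms that make the shape vary, and ask how accurate any extrapolation can then be.

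The closest mathematical work concerns one variable and deterministic errors. Brown and Grabovsky (2024) found the exact power law for extrapolating a completely monotone function. At one fixed stress, our cumulative hazard is such a function of negative log time. Demanet and Townsend (2019) proved that Chebyshev least squares extrapolates analytic functions optimally, and Trefethen (2020) discusses the underlying potential theory. We use these ideas, together with the duality between testing and linear estimation of Donoho and Liu (1991) and Polyanskiy and Wu (2019). To our knowledge, minimax rates for joint extrapolation in time and stress under hidden mechanisms, and their dependence on the type of test, have not been obtained before.

For the model of Section 2, our contributions are the following.

1. We determine the minimax rate of constant-stress ALT up to a logarithmic factor (Theorems 1 and 2). It is $n^{-\omega/2}$, and it is attained by ordinary least squares (OLS) on order $\log n$ stress levels.
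2. We prove that tests with one change of stress are polynomially more accurate than every constant-stress test. This holds for every acceleration factor if stresses below the use level are allowed (Theorem 4). It holds without such stresses if the acceleration factor is large enough (Theorem 5).
3. For stresses between the use level and the highest level, we prove a lower bound of order $n^{-\omega^*/2}$, up to a logarithmic factor, for all stress profiles (Theorem 3). One change of stress attains this exponent to within $O((\log A)^{-1/2})$ (Theorem 5).

Section 2 describes the model and the two exponents. Section 3 gives the regression estimator, Section 4 the lower bounds, and Section 5 the step-stress results. Section 6 contains a numerical illustration, and Section 7 concludes.

## 2 The Weibull ALT Model With Competing Mechanisms

We measure stress by
$$x=\big(1/\mathrm{Temp}-1/\mathrm{Temp}_H,\ \log(V_H/V)\big)\in[0,\infty)^2 ,$$
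so that $x=0$ is the highest permitted stress. The use condition is $x_U\ne0$. The permitted test duration $T$ is the unit of time.

A mechanism has a Weibull shape $a\ge1$ and a scale $\lambda e^{b\cdot x}$. We know only that $b\in[l_1,\kappa l_1]\times[l_2,\kappa l_2]$, where $l_1,l_2>0$ and $1<\kappa<\infty$. Mechanisms act independently, the first one to occur fails the unit, and the cause is not recorded. Each mechanism follows the cumulative exposure model. Under a stress profile $x(\cdot)$, the cumulative hazard is therefore
$$H_\nu(t)=\int\Big(\int_0^t e^{-b\cdot x(s)}\,ds\Big)^{a}\,\nu(da,db),$$
where $\nu$ places mass $\lambda^{-a}$ at each mechanism. We allow every positive measure $\nu$ with total mass $\|\nu\|\le M$. This mass is the cumulative hazard at the end of the harshest test.

Put $L=l\cdot x_U$. The highest stress accelerates every mechanism by at least $A=e^L$. Our target $\theta(\nu)$ is the cumulative hazard at use conditions at the mission time $A^r$, where $0<r<1$. Since $0\le\theta\le M$, the reliability $e^{-\theta}$ has the same minimax rates. For $r\le0$ the mission can be observed directly. For $r>1$, a mechanism with $b=l$, tiny mass and very large shape can change $\theta$ arbitrarily without being detected.

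The problem reduces to the scalar stress $y=l\cdot x$. Our upper bounds test only on the ray $x=(y/L)x_U$, where $b\cdot x=\beta y$ with $\beta=b\cdot x_U/L\in[1,\kappa]$. Our lower bounds use only mechanisms $b=\beta l$, for which $b\cdot x=\beta y$ at every stress. From now on, $\nu$ is a measure on $[1,\infty)\times[1,\kappa]$, the highest stress is $y=0$, and the use stress is $y=L$. Define
$$G_\nu(\tau,y)=\int e^{-a(\tau+\beta y)}\,\nu(da,d\beta).$$
At constant stress $y$ we have $H_\nu(t)=G_\nu(-\log t,y)$, and the target is $\theta(\nu)=G_\nu(-rL,L)$. The local Weibull shape $\partial\log H_\nu/\partial\log t$ is a weighted average of the mechanism shapes, with weights that depend on stress.

The same notation is used for signed measures, with $\|\cdot\|$ the total variation norm. Constants $c,C>0$ may depend on $r,\kappa,L,M$ and on other fixed quantities. They never depend on $n$, on the measure, or on the small parameter $\varepsilon$.

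### 2.1 Statistical Framework of Tests and Censoring

A *design* tests $n$ units and observes no unit beyond age $1$. Starting times, stresses and withdrawals may depend on everything observed so far and on auxiliary randomization. The design is *constant-stress* if every unit keeps its initial stress. It is *simple step-stress* if every unit changes stress at most once. The *risk* of a design and an estimator is $\sup_{\|\nu\|\le M}\mathbb E_\nu|\hat\theta-\theta(\nu)|$.

Under PHC (Kundu and Joarder, 2006), $R_i$ units are withdrawn at the $i$th failure, and the test stops at the $m$th failure or at time $T$, whichever comes first. APHC (Ng et al., 2009) agrees with PHC up to time $T$, and we use its data only up to that time. If $n_1$ units start the test, then $\gamma_i=n_1-\sum_{j<i}(1+R_j)$ units are at risk just before the $i$th failure.

### 2.2 The Two Exponents

Let $p_\kappa(s)=|s(1-s)(\kappa-s)|^{-1/2}$. For $0<x<1$, define
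$$\omega_\kappa(x)=\frac{\int_x^1p_\kappa}{\int_0^1p_\kappa},\qquad \omega^*(x)=\omega_{\kappa^2}(x^2),\qquad \Lambda=\pi\,\frac{\int_0^1p_\kappa}{\int_{-\infty}^0p_\kappa}. \tag{1}$$
The two exponents are $\omega=\omega_\kappa(r)$ and $\omega^*=\omega^*(r)$. As $\kappa\to\infty$, they tend to $(2/\pi)\arccos\sqrt r$ and $(2/\pi)\arccos r$. We write $\hat{\mathbb C}$ for the Riemann sphere.

**Lemma 1.**

(i) There is a conformal map $Z$ from $\hat{\mathbb C}\setminus[1,\kappa]$ onto the ellipse $\mathcal E=\{\cos w:|\operatorname{Im}w|<\Lambda\}$. It is real on the real axis, maps $[-\infty,0]$ onto $[-1,1]$, and satisfies $Z(x)=\cosh((1-\omega_\kappa(x))\Lambda)$ for $0<x<1$.

(ii) The function $\omega_\kappa$ extends harmonically to $\mathbb C\setminus((-\infty,0]\cup[1,\kappa])$, with boundary value $1$ on the first slit and $0$ on the second.

(iii) The function $\omega^*(\zeta)=\omega_{\kappa^2}(\zeta^2)$ is harmonic on $\{\operatorname{Re}\zeta>0\}\setminus[1,\kappa]$. It has boundary value $1$ on the imaginary axis and at infinity, and $0$ on $[1,\kappa]$. For $0<x<1$ and real $t$,
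$$\omega^*(x+it)\ge\omega^*(x)>\omega_\kappa(x).$$

*Proof.* The Schwarz–Christoffel integral of $p_\kappa$, suitably normalized, is a conformal map $w(\zeta)$ of the lower half-plane onto the rectangle $(0,\pi)\times(0,\Lambda)$. It sends $0,1,\kappa,\infty$ to $0,i\Lambda,\pi+i\Lambda,\pi$. Reflecting $Z=\cos w$ in the real axis gives (i). Reflecting $1-\operatorname{Im}w/\Lambda$ gives (ii), and the substitution $\zeta\mapsto\zeta^2$ gives the first part of (iii).

On the imaginary axis, $\omega_\kappa<1$ except at $0$. The maximum principle then yields $\omega^*>\omega_\kappa$. Finally, $1-\omega^*$ is superharmonic in the right half-plane and vanishes on its boundary. By the Riesz representation, it is a positive mixture of the Green functions $\log|(\zeta+\beta)/(\zeta-\beta)|$, $\beta\in[1,\kappa]$. Each of these decreases in $|\operatorname{Im}\zeta|$. ∎

Let $P_k$ be the Chebyshev polynomial, $P_k(\cos w)=\cos kw$. Put $g_k=P_k(Z)/\cosh(k\Lambda)$ and $\varepsilon=e^{-k\Lambda}$. By Lemma 1,
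$$|g_k|\le1\ \text{ on }\hat{\mathbb C}\setminus[1,\kappa],\qquad |g_k|\le2\varepsilon\ \text{ on }[-\infty,0],\qquad g_k(x)\ge\tfrac12\varepsilon^{\omega_\kappa(x)}\ \text{ on }(0,1). \tag{2}$$

## 3 Estimating the Use-Level Hazard Using Regression Approach

We first join the test region to the target by a complex curve. Let $d=L\sqrt{(1-r)(\kappa-r)}$. For $\zeta\in\hat{\mathbb C}\setminus[1,\kappa]$, define $\tau(\zeta)$ and $y(\zeta)$ by
$$\tau+y=d\sqrt{\frac{1-\zeta}{\kappa-\zeta}},\qquad \tau+\kappa y=d\sqrt{\frac{\kappa-\zeta}{1-\zeta}}, \tag{3}$$
with principal square roots. Both right-hand sides have positive real part. Hence $\operatorname{Re}(\tau+\beta y)>0$ for all $\beta\in[1,\kappa]$, and
$$\zeta\mapsto G_\nu(\tau(\zeta),y(\zeta))\ \text{ is analytic and bounded by }\|\nu\|. \tag{4}$$
For real $\zeta<1$ we have $y=d/\sqrt{(1-\zeta)(\kappa-\zeta)}$ and $\tau=-\zeta y$. Thus $\zeta=r$ gives the target $(-rL,L)$. Every $\zeta\in[-\infty,0]$ gives an observable point, with $\tau\ge0$ and $0\le y<L$.

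Let $p=\lfloor\log n/(2\Lambda)\rfloor$, and choose a number of stress levels $K$ with $p<K\le\sqrt n$. For $j\le K$, put $z_j=\cos((j-\frac12)\pi/K)$ and $\zeta_j=Z^{-1}(z_j)$. Test $n_1=\lfloor n/K\rfloor$ units at stress $y(\zeta_j)$ under PHC or APHC.

We assume that removals are *moderate*: for a fixed $\varrho>0$, there is an index $i_*\le m$ with
$$\gamma_{i_*}\ge\varrho n_1,\qquad \sum_{i\le i_*}1/\gamma_i\ge2M. \tag{5}$$
For a small $\varrho$ and large $n_1$, this holds for Type-I censoring and for plans with $R_i$ equal to a fixed constant. The estimator has two steps.

1. At level $j$, with failure times $X_1<X_2<\cdots$, compute the Nelson–Aalen estimate $\hat H_j=\sum_{i\le i_*}\mathbf 1\{X_i\le t_j\}/\gamma_i$ at the time $t_j=e^{-\tau(\zeta_j)}$.
2. Fit a polynomial of degree $p$ to the points $(z_j,\hat H_j)$ by OLS. Let $\hat\theta$ be its value at $Z(r)$.

**Theorem 1.** *Under (5), the risk of $\hat\theta$ is at most $Cn^{-\omega/2}$ for all large $n$.*

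*Proof.* Let $f$ be the function in (4) composed with $Z^{-1}$. It is analytic and bounded by $M$ on $\mathcal E$. Hence $f=\sum_kf_kP_k$ with $|f_k|\le2Me^{-k\Lambda}$ (Trefethen, 2013, Theorem 8.1). With $v=(1-\omega)\Lambda$, we have $\theta=\sum_kf_k\cosh kv$.

By the discrete orthogonality of $P_0,\dots,P_{K-1}$ at the nodes, $\hat\theta=\sum_jc_j\hat H_j$, where
$$c_j=\frac1K\Big(1+2\sum_{k=1}^pP_k(z_j)\cosh kv\Big),\qquad \sum_jc_j^2\le \frac{Ce^{2pv}}K .$$
Suppose first that the data are exact. At the nodes, every $P_i$ with $i\ge K$ equals zero or $\pm P_k$ for some $k<K$. So each fitted coefficient differs from $f_k$ by at most $\sum_{i\ge K}|f_i|\le Ce^{-p\Lambda}$. Therefore
$$\Big|\sum_jc_jf(z_j)-\theta\Big|\le Ce^{-p\Lambda}e^{pv}+\sum_{k>p}|f_k|\cosh kv\le Ce^{-p\Lambda\omega}.$$

Now consider the noise at level $j$. The difference $\hat H_j-H_\nu(t_j\wedge X_{i_*})$ is a stopped counting process martingale. It has mean zero and variance at most $M/(\varrho n_1)$. These variables are independent across levels, so their weighted sum has standard deviation at most $Ce^{pv}/\sqrt n$.

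The remaining term $f(z_j)-H_\nu(t_j\wedge X_{i_*})$ lies in $[0,M]$, and it vanishes unless $H_\nu(X_{i_*})\le M$. We have $H_\nu(X_{i_*})=\sum_{i\le i_*}E_i/\gamma_i$, with independent standard exponential variables $E_i$. By (5) and the Chernoff bound, this sum is at most $M$ with probability at most $e^{-M\varrho n_1/8}$. The contribution of this term is negligible, because $n_1\ge\lfloor\sqrt n\rfloor$.

Since $e^{p\Lambda}\asymp\sqrt n$, both $e^{-p\Lambda\omega}$ and $e^{pv}/\sqrt n$ are of order $n^{-\omega/2}$. ∎

**Remark 1.** The design points lie on the hyperbola $(\tau+y)(\tau+\kappa y)=d^2$, so higher stresses are read at earlier times. Taking $K=p+1$ uses only about $\log n/(2\Lambda)$ stress levels.

## 4 Lower Bounds Under Arbitrary Censoring

For a signed measure $\mu$ and a stress profile, write $h_\mu=H_\mu'$. Let $h_0(t)=(M/2)e^{-y(t)}$. This is the hazard of a single mechanism with $(a,\beta)=(1,1)$ and mass $M/2$.

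**Lemma 2.** *Suppose that $\|\mu\|\le M/2$, and that $\int_0^1h_\mu^2/h_0\,dt\le1/n$ for every profile in a class $\mathcal D$. Then every design with profiles in $\mathcal D$, combined with any estimator, has risk at least $|\theta(\mu)|/8$.*

*Proof.* Write $\mu=\mu^+-\mu^-$, and let $\nu_\pm=(M/2)\delta_{(1,1)}+\mu^\pm$, with hazards $h_\pm\ge h_0$. We use the likelihood formula for counting processes (Andersen et al., 1993, Section II.7). It shows that the Kullback–Leibler divergence between the two laws of the data is the expected integral of
$$h_+\log(h_+/h_-)-h_++h_-$$
over the time at risk of all units. This integrand is at most $(h_+-h_-)^2/h_-\le h_\mu^2/h_0$. The resulting bound holds along every path, so the divergence is at most $1$, whatever the adaptive rule.

By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$. The expected absolute errors under $\nu_+$ and $\nu_-$ therefore sum to at least $(1-2^{-1/2})|\theta(\mu)|$. ∎

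### 4.1 Constant-Stress Tests

**Theorem 2.** *For all large $n$, every constant-stress design with stresses in $[0,\infty)$, combined with any estimator, has risk at least $c\,n^{-\omega/2}(\log n)^{-4}$.*

*Proof.* Let $k$ be large and $\varepsilon=e^{-k\Lambda}$. Let $\mathfrak m$ have density $\pi^{-1}\operatorname{Im}g_k(\beta+i0)$ on $[1,\kappa]$. Then $\|\mathfrak m\|\le\kappa$, and Cauchy's formula gives
$$S(\zeta):=\int\frac{\mathfrak m(d\beta)}{\beta-\zeta}=g_k(\zeta)-g_k(\infty).$$
We have $|P_k'|\le k^2$ on $[-1,1]$, and $Z$ is analytic on $[-\infty,0]$, including at infinity. Hence, for $\zeta\le0$,
$$|S'(\zeta)|\le\frac{Ck^2\varepsilon}{(1+|\zeta|)^2},\qquad |S(\zeta)|\le\frac{Ck^2\varepsilon}{1+|\zeta|}. \tag{6}$$

Let $\mu_0$ be the image of the measure $e^{-s/k}\,ds\,\mathfrak m(d\beta)$ on $(0,\infty)\times[1,\kappa]$ under the map
$$(s,\beta)\mapsto\Big(1+s,\ \frac{1+s\beta}{1+s}\Big).$$
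Then $\|\mu_0\|\le\kappa k$. With $\sigma=\tau+1/k$, integration over $s$ gives
$$G_{\mu_0}(\tau,y)=e^{-\tau-y}Q(\sigma,y),\qquad Q(\sigma,y)=\int\frac{\mathfrak m(d\beta)}{\sigma+\beta y}=\frac1y\,S(-\sigma/y).$$
By (6), $|Q|\le Ck^2\varepsilon/\sigma$ and $|\partial_\sigma Q|\le Ck^2\varepsilon/\sigma^2$ for $\tau\ge0$ and $y>0$. These bounds extend to $y=0$ by continuity.

Put $\mu=M\mu_0/(2\kappa k)$. At every constant stress $y\ge0$,
$$\int_0^1\frac{h_\mu^2}{h_0}\,dt=\int_0^\infty\frac{(\partial_\tau G_\mu)^2}{(M/2)e^{-\tau-y}}\,d\tau\le Ck^2\varepsilon^2\int_{1/k}^\infty(\sigma^{-2}+\sigma^{-4})\,d\sigma\le Ck^5\varepsilon^2 .$$
At the target, $-\sigma/y$ equals $r_k=r-1/(kL)$, and $\omega_\kappa(r_k)\le\omega+C/k$. By (2), $S(r_k)\ge c\varepsilon^{\omega}-2\varepsilon$. Thus $|\theta(\mu)|\ge c\varepsilon^\omega/k$ for large $k$.

Choose the smallest large $k$ for which $Ck^5\varepsilon^2\le1/n$. Then $k\asymp\log n$ and $\varepsilon\asymp n^{-1/2}(\log n)^{-5/2}$. Lemma 2 completes the proof. ∎

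### 4.2 Arbitrary Stress Profiles

**Theorem 3.** *For all large $n$, every design whose stress profiles take values in $[0,L]$, combined with any estimator, has risk at least $c\,n^{-\omega^*/2}(\log n)^{-2}$.*

*Proof.* Take $g_k$ and $\varepsilon$ from (2), with $\kappa^2$ in place of $\kappa$, and put $g(\zeta)=g_k(\zeta^2)$. This function is analytic and bounded by $1$ on $\{\operatorname{Re}\zeta>0\}\setminus[1,\kappa]$. It is at most $2\varepsilon$ in modulus on the imaginary axis, and $g(r)\ge\varepsilon^{\omega^*}/2$.

Let $\mathfrak m$ have density $\operatorname{Im}g(\beta+i0)/(\pi(1+\beta)^2)$ on $[1,\kappa]$, so that $\|\mathfrak m\|\le1$. Put $F(Y)=\int e^{-\beta Y}\mathfrak m(d\beta)$. For $\chi$ analytic near $[1,\kappa]$,
$$\int\chi\,d\mathfrak m=\frac1{2\pi i}\oint\frac{\chi(\zeta)g(\zeta)}{(1+\zeta)^2}\,d\zeta ,$$
where the contour goes clockwise around $[1,\kappa]$. Move the contour to the imaginary axis. For $\chi(\zeta)=e^{-Y\zeta}$, this gives $|F(Y)|\le\varepsilon$ for all $Y\ge0$. For $\chi(\zeta)=1/(\zeta-r)$, we cross a pole at $r$ and obtain
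$$\Big|\int_0^\infty e^{rY}F(Y)\,dY\Big|=\Big|\int\frac{\mathfrak m(d\beta)}{\beta-r}\Big|\ge\frac{\varepsilon^{\omega^*}}8-\frac\varepsilon r .$$
Since $|F(Y)|\le e^{-Y}$, the range $Y>\log(1/\varepsilon)/(1-r)$ contributes $O(\varepsilon)$ to the integral. Hence some $Y_*\le Ck$ satisfies $e^{rY_*}|F(Y_*)|\ge c\varepsilon^{\omega^*}/k$. Because $|F|\le\varepsilon$, we have $Y_*\to\infty$ as $k\to\infty$.

Write $Y_*=aL+Y'$, with an integer $a\ge1$ and $0\le Y'<L$. Let
$$\mu=(M/2)\,\delta_a\otimes\big(e^{-\beta Y'}\mathfrak m\big).$$
Then $|\theta(\mu)|=(M/2)e^{raL}|F(Y_*)|\ge c\varepsilon^{\omega^*}/k$. Since $a$ is an integer, the power of the exposure can be expanded. For every profile,
$$h_\mu(t)=\frac{Ma}2\int_{[0,t]^{a-1}}F\Big(Y'+y(t)+\sum_{i<a}y(s_i)\Big)\,ds .$$
So $|h_\mu(t)|\le(M/2)\varepsilon at^{a-1}$. Also $h_0\ge(M/2)e^{-L}$, and therefore $\int_0^1h_\mu^2/h_0\,dt\le Ck\varepsilon^2$. Choose $k$ so that this is at most $1/n$ and $\varepsilon\asymp(n\log n)^{-1/2}$, and apply Lemma 2. ∎

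**Remark 2.** Both theorems remain true if $\nu$ must consist of finitely many mechanisms, with no bound on their number. In Theorem 3, a fine discretization of $\mathfrak m$ changes $F$ by a uniformly small amount. In Theorem 2, the ratio $h_{\delta_{(a,\beta)}}/\sqrt{h_0}$ is continuous in $(a,\beta)$ for the norm $\sup_y\|\cdot\|_{L^2(dt)}$, and its norm is $O(a)$. Since $\int a\,d|\mu|<\infty$, the measure $\mu$ can be discretized there as well.

## 5 Estimation Under Simple Step-Stress

Call a signed measure $\mu$ *$\varepsilon$-invisible* for a class $\mathcal D$ of profiles if $\|\mu\|\le1$ and $|H_\mu(t)|\le\varepsilon$ for all profiles in $\mathcal D$ and all $t\le1$. Throughout this section, $\varepsilon=e^{-N}$ and $N$ is large.

### 5.1 Three Auxiliary Results

**Lemma 3.** *Let $0<\alpha<1$. Suppose that, for all small $\varepsilon$, every $\mu$ that is $\varepsilon$-invisible for $\mathcal D$ satisfies $|\theta(\mu)|\le C\varepsilon^\alpha$. Then some randomized, non-adaptive design with profiles in $\mathcal D$ and Type-I censoring admits an estimator with risk at most $Cn^{-\alpha/2}\log n$.*

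*Proof.* Let $D$ denote a profile together with a reading time $t<1$. Let $e_D(a,\beta)$ be the corresponding cumulative hazard of a mechanism of unit mass, and let $e_0(a,\beta)=e^{-aL(\beta-r)}$. All these functions belong to $C_0([1,\infty)\times[1,\kappa])$.

Put $\varepsilon=n^{-1/2}$ and $\delta=C\varepsilon^\alpha$. After rescaling $\mu$, the hypothesis gives
$$\Big|\int e_0\,d\mu\Big|\le\delta\|\mu\|+\frac\delta\varepsilon\,\sup_D\Big|\int e_D\,d\mu\Big|$$
for every signed measure $\mu$. By the Hahn–Banach theorem, there are finitely many $D_j$ and real $c_j$ with
$$B:=\sum_j|c_j|\le\delta/\varepsilon,\qquad \Big\|e_0-\sum_jc_je_{D_j}\Big\|_\infty\le2\delta .$$

Divide the units into groups of size $g=\lceil e^M\log n\rceil$. Independently assign $D_j$ to each group with probability $|c_j|/B$. The Nelson–Aalen estimate from a group is at most $1+\log g$. If the true cumulative hazard is $H\le M$, its mean is $\int_0^H(1-(1-e^{-s})^g)\,ds$, which is within $M/n$ of $H$.

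Multiply each group's estimate by $B\operatorname{sign}c_j$, and average over the groups. The bias is at most $2M\delta+BM/n$. The standard deviation is at most $CB\sqrt{g/n}\,\log g\le C\delta\log n$. ∎

**Lemma 4.** *If $\varphi$ is analytic and bounded by $1$ on the unit disc, and $|\varphi|\le\varepsilon$ on $[0,1)$, then $|\varphi'(0)|\le CN^2\varepsilon$.*

*Proof.* The Taylor polynomial of degree $\lceil N/\log2\rceil$ is bounded by $2\varepsilon$ on $[0,\frac12]$. Apply Markov's inequality for the derivative of a polynomial. ∎

**Lemma 5.** *Fix $0<x<1$ and $0<\gamma<\omega^*(x)$. There is a closed half-disc $\Delta\subset\{\operatorname{Re}\zeta\ge x\}$ with the following properties. Let $\mathfrak m$ be a signed measure on $[1,\kappa]$ with $\|\mathfrak m\|\le1$, and let $F(s)=\int e^{-\beta s}\mathfrak m(d\beta)$.*

*(a) If $|F|\le\delta$ on $[0,\infty)$ and $\chi$ is analytic near $\Delta$, then*
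$$\Big|\int\chi\,d\mathfrak m\Big|\le C\delta^{\omega^*(x)-\gamma}\sup_\Delta|\chi| .$$

*(b) If $|F|\le\delta$ on $[0,Y]$, then $e^{xY}|F(Y)|\le C\delta^{\omega^*(x)-\gamma}$. The constant does not depend on $Y$.*

*Proof.* By Lemma 1(iii), we can choose $\Delta$, with its diameter on the line $\operatorname{Re}\zeta=x$, so large that $[1,\kappa]$ lies in its interior and $\omega^*(\zeta)\ge\omega^*(x)$ on $\partial\Delta$.

(a) We may assume $\delta\le1$. Let $S(\zeta)=\int(\beta-\zeta)^{-1}\mathfrak m(d\beta)$. On the imaginary axis, $S(\zeta)=\int_0^\infty e^{\zeta s}F(s)\,ds$. Since $|F(s)|\le\min(\delta,e^{-s})$, we have there
$$|S|\le\delta':=\delta(1+\log(1/\delta))\le1 .$$
The set $\{\omega^*\ge\gamma/2\}$ is at a positive distance from $[1,\kappa]$, so $|S|\le C$ on it. The maximum principle on this set gives $|S(\zeta)|\le C(\delta')^{\omega^*(\zeta)-\gamma/2}$. Hence $|S|\le C\delta^{\omega^*(x)-\gamma}$ on $\partial\Delta$. Now use $\int\chi\,d\mathfrak m=-(2\pi i)^{-1}\oint_{\partial\Delta}\chi S\,d\zeta$.

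(b) Let $\delta_*=\sup_{s\ge0}|F(s)|$. Part (a), with $\chi(\zeta)=e^{-s(\zeta-x)}$, gives
$$e^{xs}|F(s)|\le C\delta_*^{\omega^*(x)-\gamma}\qquad\text{for all } s\ge0 .$$
This proves (b) if $\delta_*\le\delta$. Otherwise, the supremum is attained at some $s_*>Y$. The displayed bound at $s_*$ then gives
$$e^{xY}|F(Y)|\le e^{xs_*}\delta\le C\delta_*^{\omega^*(x)-\gamma-1}\delta\le C\delta^{\omega^*(x)-\gamma}. \qquad ∎$$

### 5.2 A Polynomial Gain for Every Acceleration Factor

**Theorem 4.** *There is $c_0=c_0(r,\kappa)>0$ with the following property. For every $A>1$ and all large $n$, some simple step-stress design with stresses in $[0,\infty)$ admits an estimator with risk at most $Cn^{-\omega/2-c_0}$.*

*Proof.* Let $\mu$ be $\varepsilon$-invisible for all simple step-stress profiles. For real $s$, define
$$f_s(\zeta)=\int_{\mathbb R}G_\mu\big(e^v\tau(\zeta),e^vy(\zeta)\big)\,e^{-v^2+isv}\,dv .$$
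By the argument for (4), $f_s$ is analytic and bounded by $\sqrt\pi$ on $\hat{\mathbb C}\setminus[1,\kappa]$. On $[-\infty,0]$ we have $|f_s|\le\sqrt\pi\,\varepsilon$. For $0<\zeta<1$, all the numbers $\tau(\zeta)+\beta y(\zeta)$ are positive. We may then shift $v$ to $v+i\operatorname{sign}s$, which gives $|f_s(\zeta)|\le5e^{-|s|}$. By Fourier inversion,
$$\theta(\mu)=\frac1{2\pi}\int_{\mathbb R}f_s(r)\,ds .$$

Using Lemma 1(iii), choose $r'\in(r,1)$ and $\gamma,\eta\in(0,1)$ such that
$$\omega^*(r')-\gamma-\pi\eta/2>\omega. \tag{7}$$
We split the integral at $|s|=W:=\eta N$.

*High frequencies.* Choose $r_1\in(r,1)$ with $\omega_\kappa(r_1)\le\eta/2$. For $|s|\ge W$, the function $\log|f_s/5|+N\omega_\kappa$ is subharmonic and bounded above on $\mathbb C\setminus((-\infty,0]\cup[r_1,\kappa])$. Its boundary values are at most $0$ everywhere, and at most $-\eta N/2$ on $[r_1,1)$.

Let $c_1>0$ be the harmonic measure of $[r_1,1]$ in this domain, evaluated at $r$. Then $|f_s(r)|\le5\varepsilon^{\omega+c_1\eta/2}$. For $|s|>N$, we use the bound $5e^{-|s|}$ instead. The high frequencies therefore contribute at most $CN\varepsilon^{\omega+c_1\eta/2}+C\varepsilon$.

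*Low frequencies.* Let $\Psi(\tau,Y)=\int e^{-a\tau-\beta Y}d\mu$ for $\tau>0$ and $Y\ge0$. A unit held at stress $0$ for time $e^{-\tau}$, and then at stress $Y$ for time $he^{-\tau}$, has cumulative hazard
$$\int e^{-a\tau}(1+he^{-\beta Y})^a\,d\mu .$$
This is analytic and bounded by $1$ for $|h|<\min(1,\tau)$. It is at most $\varepsilon$ in modulus for nonnegative such $h$. Its derivative at $h=0$ is $-\partial_\tau\Psi$. Lemma 4 gives $|\partial_\tau\Psi|\le CN^2\varepsilon/\min(1,\tau)$. Since $|\Psi|\le e^{-\tau}$, integration from $\tau$ to $N$ yields
$$|\Psi(\tau,Y)|\le CN^3(1+|\log\tau|)\,\varepsilon\qquad\text{for all }\tau>0,\ Y\ge0. \tag{8}$$

Put $J(v)=e^{-v^2}\sin(Wv)/(\pi v)$ and $\chi_w(\zeta)=J(w-\log(L(\zeta-r)))$. The substitution $w=v+\log(L(\beta-r))$ gives
$$\frac1{2\pi}\int_{-W}^Wf_s(r)\,ds=\int_{\mathbb R}\int\chi_w(\beta)\,e^{-ae^w}\,d\mu\,dw .$$
Take the half-disc of Lemma 5 with $x=r'$. On it, the imaginary part of the logarithm is at most $\pi/2$ in absolute value. So $|\chi_w|\le CNe^{\pi W/2}e^{-w^2/2}$ there.

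Apply Lemma 5(a) to the $\beta$-marginal of $e^{-ae^w}\mu$, whose Laplace transform is bounded by (8), and integrate over $w$. The low frequencies contribute at most $CN^4\varepsilon^{\omega^*(r')-\gamma-\pi\eta/2}$.

By (7), the two bounds give $|\theta(\mu)|\le C\varepsilon^{\omega+3c_0}$ for some $c_0>0$ that depends only on $r$ and $\kappa$. Lemma 3 completes the proof. ∎

### 5.3 The Optimal Exponent for Large Acceleration Factors

**Theorem 5.** *There are constants $L_0$ and $C_*$, depending only on $r$ and $\kappa$, with the following property. If $L=\log A\ge L_0$, then for all large $n$ some simple step-stress design with stresses in $[0,L]$ admits an estimator with risk at most*
$$C\,n^{-\omega^*/2+C_*/\sqrt L}.$$

The idea is that one change of stress detects every part of $\mu$ that does not behave like a mixture of integer shapes. The integer shapes can be separated from each other, and Lemma 5 applies to each of them.

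*Proof.* Let $\mu$ be $\varepsilon$-invisible for the simple step-stress profiles with values in $[0,L]$. Put
$$\ell=\sqrt L,\qquad \rho=\tfrac14e^{-\kappa\ell},\qquad u_1=\tfrac12\rho e^{-\ell},\qquad \xi_1=-\log u_1,\qquad K=\lceil N/\ell\rceil .$$
Then $\xi_1=(\kappa+1)\ell+\log8$. We take $L_0\ge1$ so large that $\xi_1\le(1-r)L/2$.

*Step 1: Fourier coefficients in $\beta$ are nearly polynomial in time.* Let $q=e^{-\beta\ell}$. The function $H(t_1,t_2)=\int(t_1+qt_2)^a\,d\mu$ is the cumulative hazard after time $t_1$ at stress $0$ and time $t_2$ at stress $\ell$.

For $0<t_1\le\frac12$ and $0\le t_2\le\frac14$, it is analytic and bounded by $1$ on the bidisc of radius $t_1/4$ about $(t_1,t_2)$. Applying Lemma 4 in each variable gives $|\partial_1\partial_2H|\le CN^4\varepsilon/t_1^2$. For real $\sigma$ and $0<u<\rho/2$, the integral
$$I_\sigma(u)=\int_0^{1/4}\!\!\int_0^{1/4}s^{-i\sigma}t^{i\sigma}\,\partial_1\partial_2H(u+s,t)\,dt\,ds$$
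therefore satisfies $|I_\sigma(u)|\le CN^4\varepsilon/u^2$.

Write $f(z)=z^a$ and substitute $t'=qt$. The contribution of one mechanism to $I_\sigma(u)$ is
$$e^{i\sigma\ell\beta}\int_0^{1/4}\!\!\int_0^{q/4}s^{-i\sigma}(t')^{i\sigma}f''(u+s+t')\,dt'\,ds .$$
The rectangle of integration contains the triangle $s+t'\le\rho$. By the beta integral, the integral over this triangle equals
$$B_\sigma\int_0^\rho wf''(u+w)\,dw=B_\sigma\big[f(u)-f(u+\rho)+\rho f'(u+\rho)\big],$$
where $B_\sigma=\pi\sigma/\sinh\pi\sigma\ge e^{-\pi|\sigma|}$.

The last two terms in the bracket, and the integral outside the triangle, are analytic for $|u|<\rho/2$. They are bounded there uniformly in $(a,\beta,\sigma)$, because they evaluate $f$ and its derivatives only where $\rho/2\le|z|\le5/8$. With $\Omega=\sigma\ell$, we conclude that
$$\Phi_\Omega(u):=\int e^{i\Omega\beta}u^a\,d\mu=I_\sigma(u)/B_\sigma+R_\Omega(u),$$
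where $R_\Omega$ is analytic and bounded by $Ce^{\pi|\Omega|/\ell}$ on $|u|<\rho/2$.

For $|u|\le u_1$, the Taylor polynomial of $R_\Omega$ of degree $K$ has error at most $Ce^{\pi|\Omega|/\ell}e^{-K\ell}$. Put $\xi_2=\xi_1+1+(\kappa+1)L$, which does not depend on $N$. On $[e^{-\xi_2},u_1]$, the function $\Phi_\Omega$ is then within $CN^4\varepsilon e^{\pi|\Omega|/\ell}$ of a polynomial of degree $K$.

*Step 2: Interpolation.* Take $K+1$ equally spaced nodes spanning $[u_1/2,u_1]$. If a polynomial $\sum_{k\le K}b_ku^k$ is bounded by $1$ at these nodes, then Lagrange's formula gives
$$\sum_k|b_k|u_1^k\le\sum_{j=0}^K\frac{2^K(2K)^K}{j!\,(K-j)!}=\frac{(8K)^K}{K!}\le22^K. \tag{9}$$
Let $\sum_kb_k(a)u^k$ be the polynomial that interpolates $u^a$ at the nodes, and put
$$\psi_a(\xi)=e^{-a\xi}-\sum_{k\le K}b_k(a)e^{-k\xi}.$$
By (9), $|\psi_a|\le1+22^K$ on $\operatorname{Re}\xi\ge\xi_1$. Interpolation is linear and reproduces polynomials of degree $K$. Step 1 and (9) therefore give
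$$\Big|\int e^{i\Omega\beta}\psi_a(\xi)\,d\mu\Big|\le C\,22^KN^4\varepsilon\,e^{\pi|\Omega|/\ell},\qquad \xi_1\le\xi\le\xi_2. \tag{10}$$

*Step 3: Letting $\xi$ depend on $\beta$.* Let $\eta=(1-r)/4$ and $W=2N/\eta$. We use the Gaussian-damped sinc kernel (see Qian, 2003)
$$J(v)=e^{-Nv^2/\eta^2}\,\frac{\sin Wv}{\pi v}.$$
If $\varphi$ is analytic and bounded by $1$ on $|v|\le2\eta$, then
$$\Big|\int_{-\eta}^\eta J(v)\varphi(v)\,dv-\varphi(0)\Big|\le C\varepsilon. \tag{11}$$
To see this, indent the path below $0$ and write the sine as a difference of exponentials. Move the term with $e^{iWv}$ to the upper half of the boundary of the square with corners $\pm\eta\pm i\eta$, and the other term to the lower half. The residue at $0$ is $\varphi(0)$. On the new paths, $|e^{-Nv^2/\eta^2\pm iWv}|\le e^{-N}$.

We also have $|J(v)|\le C\varepsilon$ for real $|v|\ge\eta$. The Fourier transform $\hat J$ is the convolution of $\mathbf 1_{[-W,W]}$ with the centred normal density of variance $2N/\eta^2$. Hence $0\le\hat J\le1$ and $\int_{|\Omega|>2W}\hat J\le CN\varepsilon$.

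Now let $(\tau,y)$ be either the target $(-rL,L)$ or a point of $[\xi_1,\xi_1+\log2]\times[0,L]$. In both cases, $\operatorname{Re}(\tau+(\beta+v)y)\ge\xi_1$ for $\beta\in[1,\kappa]$ and $|v|\le2\eta$. By (11),
$$\psi_a(\tau+\beta y)=\int_{1-\eta}^{\kappa+\eta}J(\beta'-\beta)\,\psi_a(\tau+\beta'y)\,d\beta'+O(22^K\varepsilon).$$
The points $\tau+\beta'y$ lie in $[\xi_1,\xi_2]$. Integrate against $\mu$ and insert the Fourier representation of $J$. Use (10) for $|\Omega|\le2W$, and the bound $|\psi_a|\le1+22^K$ for the other frequencies. With $F_k(Y)=\int e^{-\beta Y}b_k(a)\,d\mu$, the result is
$$\Big|G_\mu(\tau,y)-\sum_{k\le K}e^{-k\tau}F_k(ky)\Big|\le\delta:=C\varepsilon^{1-C_1/\ell}, \tag{12}$$
where $C_1=4\pi/\eta+\log22+1$ depends only on $r$.

*Step 4: Separating the integer shapes.* Fix $y\in[0,L]$. The constant-stress values of $G_\mu$ are at most $\varepsilon$ in modulus. By (12), the polynomial $\sum_ku^kF_k(ky)$ is then bounded by $2\delta$ on $[u_1/2,u_1]$. Put $\tilde F_k=22^{-K}e^{-k\xi_1}F_k$. By (9),
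$$|\tilde F_k|\le2\delta\quad\text{on }[0,kL].$$
Also by (9), $\tilde F_k$ is the Laplace transform of a signed measure on $[1,\kappa]$ of norm at most $1$.

Let $r'=r+\xi_1/L\le(1+r)/2$. Apply Lemma 5(b) with $x=r'$, $Y=kL$ and $\gamma=1/\ell$, which is permitted when $L_0$ is large. We obtain
$$e^{krL}|F_k(kL)|=22^Ke^{r'kL}|\tilde F_k(kL)|\le C\,22^K\delta^{\omega^*(r')-1/\ell}.$$
Sum over $k\le K$ and use (12) at the target. We have $22^K\le22\,\varepsilon^{-(\log22)/\ell}$. Moreover, $\omega^*(\cdot)$ is Lipschitz on $[r,(1+r)/2]$, and $r'-r\le(\kappa+4)/\ell$. It follows that
$$|\theta(\mu)|\le C\varepsilon^{\omega^*-C_2/\sqrt L},$$
where $C_2$ depends only on $r$ and $\kappa$. Lemma 3 completes the proof. ∎

**Remark 3.** Since $\omega^*>\omega$, Theorems 2 and 5 show that simple step-stress is polynomially better than constant stress for all sufficiently large $A$, without any stress below the use level. Theorem 3 shows that ramps, cycles and adaptively chosen profiles in $[0,L]$ can improve the exponent further by at most $C_*/\sqrt{\log A}$.

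## 6 Numerical Illustration

Table 1 evaluates (1). Each entry $e$ corresponds to an error of order $n^{-e}$, and a single known mechanism would give $e=0.5$.

**Table 1:** The constant-stress exponent $\omega/2$, and the limiting step-stress exponent $\omega^*/2$ as $A\to\infty$.

| $r$ | $\omega/2$, $\kappa=4$ | $\omega^*/2$, $\kappa=4$ | $\omega/2$, $\kappa\to\infty$ | $\omega^*/2$, $\kappa\to\infty$ |
|---|---|---|---|---|
| 0.25 | 0.343 | 0.421 | 0.333 | 0.420 |
| 0.50 | 0.261 | 0.336 | 0.250 | 0.333 |
| 0.75 | 0.177 | 0.233 | 0.167 | 0.230 |

For example, suppose that activation energies lie between 0.3 and 1.2 eV, the use temperature is 323 K, and the highest test temperature is 423 K. Then $\kappa=4$ and $A\approx12.8$. A one-year test for a mission of 3.6 years has $r\approx0.5$. At the constant-stress rate, halving the worst-case error takes about 14 times as many units, compared with 4 times in a parametric model.

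## 7 Concluding Remarks

When a stress-dependent shape comes from hidden competing mechanisms, the worst-case rate of constant-stress extrapolation depends only on $r$ and $\kappa$. A two-step regression attains this rate, and no adaptive censoring rule improves it by more than a logarithmic factor. Changing the stress once does improve the exponent, under the conditions of Theorem 4 or Theorem 5.

These are worst-case results for a class with no upper bound on the shapes or on the number of mechanisms, and smaller classes may allow faster rates. The step-stress estimators are obtained by duality and are not given in closed form. We have not optimized the constants $c_0$, $L_0$ and $C_*$. The exact step-stress exponent at a fixed acceleration factor remains open.
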